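# Differentially Private Contextual Dynamic Pricing from One Noisy Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Ho and Liu showed that a seller who prices products with $d$ public features for $T$ buyers can keep the buyers' preferences $\epsilon$-differentially private with expected regret $\tilde{\mathcal O}(\sqrt{dT}/\epsilon)$. We give a short, self-contained proof of this theorem through a simpler algorithm. The seller adds Laplace noise to the bit that records whether a sale occurred, and moves her estimate along the feature vector in proportion to her error in predicting that bit. Privacy follows from one ratio of densities, and the regret bound from one telescoping sum. The assumptions are unchanged, and the features may be chosen by an adaptive adversary. The resulting regret, $\mathcal O(\sqrt T/\epsilon)$ for $\epsilon\le1$, has no logarithmic factors and does not depend on $d$.

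## 1 Introduction

A retailer who does not know what her customers will pay can find out by posting prices and watching which ones are accepted. Her later prices then carry traces of earlier purchases, and an observer may use them to learn about a particular customer. Differential privacy (Dwork et al., 2006) limits such inferences. The question is how much revenue this protection costs.

Tang, Ho and Liu (2020), henceforth THL, studied this question for *contextual* pricing. A buyer's valuation is an unknown linear function of public product features, plus a private preference shock. Their main theorem gives an $\epsilon$-differentially private policy with expected regret $\tilde{\mathcal O}(\sqrt{dT}/\epsilon)$, where $\tilde{\mathcal O}$ hides logarithmic factors. The proof passes from revenue to prediction error, and then to a log-likelihood loss by martingale concentration. It regularizes that loss and invokes the regret theorem for Private Follow The Approximate Leader (Thakurta and Smith, 2013). That algorithm in turn protects sums of gradients by tree-based aggregation.

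Our main result is an elementary proof of the same guarantee, by a different policy. For every $\epsilon>0$, the policy is $\epsilon$-differentially private and has regret $\mathcal O\big(\sqrt{(1+2/\epsilon^2)T}\big)$. This is $\mathcal O(\sqrt{dT}/\epsilon)$ for all $\epsilon\le\sqrt d$, and in particular in the usual range $\epsilon\le1$.

The approach rests on two observations. First, a buyer affects the seller only through one bit, so it suffices to add scalar noise to that bit, once. Second, the difference between the noisy bit and the predicted probability of a sale has, on average, the same sign as the error in the predicted valuation and at least a constant fraction of its size. We can therefore track the distance from the estimate to the true parameter directly. The proof uses no likelihood, regularizer, aggregation tree, composition theorem, concentration inequality or imported regret bound.

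The proof is complete at the end of Section 5. Section 6 treats extreme values of $\epsilon$. It shows that the stated rate is false for arbitrarily large $\epsilon$, and that our argument gives it throughout the range where it is true, up to logarithmic factors.

## 2 Related Work

**Dynamic Pricing.** The valuation model is that of Javanmard and Nazerzadeh (2019). Javanmard (2017) obtained dimension-free regret $\mathcal O(\sqrt T)$ without privacy, by projected gradient descent on the log-likelihood. His policy is the closest non-private ancestor of ours. Lemmas 1 and 3 below are known from these works and are also used by THL; we prove both in full. Xu and Wang (2021) obtained non-private regret $\mathcal O(d\log T)$ with the online Newton step of Hazan et al. (2007).

Our update is the GLM-tron rule of Kakade et al. (2011), with a link function shifted by the posted price. Foster and Rakhlin (2020) analyzed its online gradient and Newton versions. Lemma 2 is an in-expectation form of that analysis, and its telescoping argument is the standard one of Zinkevich (2003).

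**Differentially Private Learning and Pricing.** Randomizing each response goes back to Warner (1965). Privacy with public features and private responses is known as *label privacy* (Chaudhuri and Hsu, 2011). For i.i.d. convex optimization, gradient descent on randomized labels is known to give dimension-free rates (Ghazi et al., 2021; Chua et al., 2026). We use the same idea.

Chen, Simchi-Levi and Wang (2022) note that only purchases are sensitive in THL's model. They protect the features as well, under a different demand model and privacy notion, and obtain regret $\tilde{\mathcal O}(\sqrt{d^3T}/\epsilon)$ for adversarial features. Perturbing each round's data separately also appears in nonparametric pricing (Chen, Miao and Wang, 2021) and in personal data markets (Xiao et al., 2023). Zhao et al. (2024) use it for generalized linear demand with private stochastic features, and obtain regret $\tilde{\mathcal O}(d\sqrt T/\epsilon)$.

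Our ingredients are thus known. Our contribution is to combine them into a direct proof that also strengthens THL's theorem.

## 3 Preliminaries and Framework

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb I$ for an indicator. The distribution $\mathrm{Lap}(\beta)$ has density $e^{-|s|/\beta}/(2\beta)$, mean $0$ and variance $2\beta^2$.

### 3.1 Contextual dynamic pricing framework

An unknown parameter $\boldsymbol\theta$ lies in the ball $\Theta\subset\mathbb R^d$ of known radius $W$ about the origin. In round $t=1,\dots,T$, the seller sees a context $\boldsymbol x_t$ with $\|\boldsymbol x_t\|\le1$. The buyer's valuation is
$$v_t=\langle \boldsymbol x_t,\boldsymbol\theta\rangle+z_t .$$
The seller posts a price $p_t$, observes $y_t=\mathbb I(v_t\ge p_t)$, and earns $p_ty_t$.

An adversary may choose $\boldsymbol x_t$ with knowledge of all earlier rounds. The shock $z_t$ is independent of those rounds and of $\boldsymbol x_t$. It has a known distribution function $F$ with density $f$, and we write $S=1-F$. We keep THL's assumption.

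**Assumption 1.** $F$ is strictly increasing, and both $F$ and $S$ are log-concave.

As in THL's theorem, $f$ is differentiable, and we have upper bounds $u_f$ on $f$ and $u_f'\ge0$ on $f'$.

### 3.2 Objectives

**Differential privacy.** Let $\mathcal A(\mathbf X,\mathbf Z)$ be the random price sequence that a policy $\mathcal A$ produces on contexts $\mathbf X$ and shocks $\mathbf Z$.

**Definition 1.** The policy $\mathcal A$ is *$\epsilon$-differentially private* if
$$\Pr(\mathcal A(\mathbf X,\mathbf Z)\in\mathcal P)\le e^\epsilon\Pr(\mathcal A(\mathbf X,\mathbf Z')\in\mathcal P)$$
for all $\boldsymbol\theta$ and $\mathbf X$, all measurable $\mathcal P$, and all $\mathbf Z,\mathbf Z'$ that differ in one entry.

**Seller's regret.** When $\langle\boldsymbol x_t,\boldsymbol\theta\rangle=a$, the price $p$ has expected revenue $g(p;a)=pS(p-a)$. Primes on $g$ denote derivatives in $p$.

**Lemma 1 (Optimal price).** *The density $f$ is positive. For every $a$, the function $g(\cdot\,;a)$ has a unique maximizer $\Psi(a)>0$, and $\Psi$ is $1$-Lipschitz.*

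*Proof.* Since $\log S$ is concave and strictly decreasing, its derivative $-f/S$ is negative and nonincreasing. Hence $f>0$, and $m=S/f$ is positive, continuous and nonincreasing. We have
$$g'(p;a)=f(p-a)\,\big(m(p-a)-p\big).$$
The last factor is positive at $p=0$ and decreases strictly to $-\infty$. Its only zero is therefore positive and is the unique maximizer $\Psi(a)$.

Let $p=\Psi(a)$ and $q=\Psi(b)$, so that $p-q=m(p-a)-m(q-b)$. Since $m$ is nonincreasing, $(p-q)\big((p-a)-(q-b)\big)\le0$. This reads $(p-q)^2\le(p-q)(a-b)$, so $|p-q|\le|a-b|$. ∎

With $p_t^*=\Psi(\langle\boldsymbol x_t,\boldsymbol\theta\rangle)$, the worst-case expected regret is
$$\mathsf{Regret}(T)=\sup\ \mathbb E\sum_{t=1}^T\Big(p_t^*\,\mathbb I(v_t\ge p_t^*)-p_t\,\mathbb I(v_t\ge p_t)\Big),$$
where the supremum is over $\boldsymbol\theta\in\Theta$ and all adversaries.

We use three constants, which depend only on $F$ and $W$:
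$$M=2W+\Psi(0),\qquad \mu=\min_{|s|\le M}f(s)>0,\qquad L=u_f+\tfrac12Mu_f'.$$
By Lemma 1,
$$0<\Psi(b)\le M-W\qquad\text{whenever }|b|\le W.\tag{1}$$

## 4 Our Algorithm

The seller prices as if her estimate were correct. She then compares a noisy report of the sale with the sale probability she predicted, and corrects the estimate along $\boldsymbol x_t$. Below, $\Pi_\Theta$ is the Euclidean projection onto $\Theta$.

> **Algorithm 1: Pricing from a noisy bit**
>
> Set $\sigma=\sqrt{1+2/\epsilon^2}$, $\ \eta=W/(\sigma\sqrt T)$ and $\widehat{\boldsymbol\theta}_1=\mathbf 0$. For $t=1,\dots,T$:
>
> 1. Compute $b_t=\langle\boldsymbol x_t,\widehat{\boldsymbol\theta}_t\rangle$ and post $p_t=\Psi(b_t)$.
> 2. Form the report $\tilde y_t=y_t+\xi_t$, with fresh noise $\xi_t\sim\mathrm{Lap}(1/\epsilon)$.
> 3. Set $r_t=\tilde y_t-S(p_t-b_t)$ and $\widehat{\boldsymbol\theta}_{t+1}=\Pi_\Theta\big(\widehat{\boldsymbol\theta}_t+\eta r_t\boldsymbol x_t\big)$.

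## 5 Analysis on Privacy and Regret

**Theorem 1 (Main result).** *Under Assumption 1, Algorithm 1 is $\epsilon$-differentially private for every $\epsilon>0$. Its regret is $\mathcal O(\sqrt T/\min\{\epsilon,1\})$, and hence $\mathcal O(\sqrt{dT}/\epsilon)$ whenever $\epsilon\le\sqrt d$. The implied constants depend only on $F$ and $W$.*

The two claims are proved as Theorems 2 and 3.

### 5.1 Privacy guarantee

**Theorem 2 (Privacy guarantee).** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* Fix $\boldsymbol\theta$, $\mathbf X$ and $\mathbf Z$. The price $p_t$ is a function $P_t(\tilde y_1,\dots,\tilde y_{t-1})$ of the earlier reports, and the function $P_t$ does not depend on $\mathbf Z$. The joint density of the reports at $(s_1,\dots,s_T)$ is therefore
$$\prod_{t=1}^T\frac\epsilon2\exp\Big(-\epsilon\,\big|s_t-\mathbb I\big(v_t\ge P_t(s_1,\dots,s_{t-1})\big)\big|\Big).$$
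Changing $z_k$ changes only $v_k$, and hence only the $k$-th factor. The indicator in that factor moves by at most $1$, so the density changes by a factor of at most $e^\epsilon$. Integrating over the reports whose price sequence lies in $\mathcal P$ gives Definition 1. ∎

The same proof applies if each context is chosen as a function of the earlier prices and reports.

### 5.2 Regret guarantee

Write $a_t=\langle\boldsymbol x_t,\boldsymbol\theta\rangle$, so that $|a_t|,|b_t|\le W$, and let
$$\mathsf{Error}(T)=\mathbb E\sum_{t=1}^T(a_t-b_t)^2 .$$
Let $\mathbb E_t$ denote expectation given $\boldsymbol x_t$ and all earlier rounds. This conditioning fixes $a_t$, $b_t$ and $p_t$. The proof has two steps.

- **Step 1** bounds $\mathsf{Error}(T)$ by following the distance from $\widehat{\boldsymbol\theta}_t$ to $\boldsymbol\theta$.
- **Step 2** bounds the lost revenue by $L\cdot\mathsf{Error}(T)$.

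**Step 1.**

**Lemma 2 (Prediction error).** *Algorithm 1 satisfies $\mathsf{Error}(T)\le W\sigma\sqrt T/\mu$.*

*Proof.* The noise is centered and $\mathbb E_t[y_t]=S(p_t-a_t)$, so
$$\mathbb E_t[r_t]=F(p_t-b_t)-F(p_t-a_t).$$
By (1), both arguments lie in $[-M,M]$, where $F$ has slope at least $\mu$. Also, $r_t$ is a variable in $[-1,1]$ plus independent centered noise of variance $2/\epsilon^2$. Hence
$$\mathbb E_t[r_t]\,(a_t-b_t)\ge\mu(a_t-b_t)^2,\qquad \mathbb E_t[r_t^2]\le\sigma^2.\tag{2}$$

Projection onto $\Theta$ does not increase the distance to $\boldsymbol\theta$, and $\|\boldsymbol x_t\|\le 1$. Thus
$$\|\widehat{\boldsymbol\theta}_{t+1}-\boldsymbol\theta\|^2\le\|\widehat{\boldsymbol\theta}_t-\boldsymbol\theta\|^2-2\eta r_t(a_t-b_t)+\eta^2r_t^2.\tag{3}$$
Take expectations, apply (2) and sum over $t$. The distances telescope, leaving
$$2\eta\mu\,\mathsf{Error}(T)\le W^2+\eta^2\sigma^2T=2W^2 .$$
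Substituting $\eta=W/(\sigma\sqrt T)$ proves the lemma. ∎

**Step 2.**

**Lemma 3 (Revenue loss).** *If $|a|,|b|\le W$, then $g(\Psi(a);a)-g(\Psi(b);a)\le L(a-b)^2$.*

*Proof.* By (1), both prices lie in $[0,M]$. On this interval,
$$-g''(p;a)=2f(p-a)+pf'(p-a)\le2L.$$
Since $g'(\Psi(a);a)=0$, Taylor's theorem bounds the loss by $L(\Psi(a)-\Psi(b))^2$. By Lemma 1, this is at most $L(a-b)^2$. ∎

**Theorem 3 (Regret guarantee).** *For every $\epsilon>0$, Algorithm 1 satisfies*
$$\mathsf{Regret}(T)\le\frac{LW}{\mu}\sqrt{\Big(1+\frac2{\epsilon^2}\Big)T}.$$

*Proof.* The conditional expected regret in round $t$ is $g(\Psi(a_t);a_t)-g(\Psi(b_t);a_t)$. By Lemma 3, the expected total is at most $L\cdot\mathsf{Error}(T)$. Apply Lemma 2. ∎

This completes the proof of Theorem 1.

**Remark 1 (Constants).** The use of $\mu$ hides no extra hypothesis. THL state their bound in terms of two constants on $[-M,M]$: an upper bound $u_F$ on $f/F$ and $f/S$, and a lower bound $w_F>0$ on $-(\log F)''$ and $-(\log S)''$. Averaging the last two functions with weights $F$ and $S$ gives
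$$w_F\le\Big(\frac{f^2}{F}-f'\Big)+\Big(\frac{f^2}{S}+f'\Big)\le2u_Ff.$$
Hence $1/\mu\le2u_F/w_F$. For $\epsilon\le\sqrt d$, our regret is therefore at most $CWu_F\sqrt T/\epsilon$, where $C=4L\sqrt d/w_F$ is the coefficient in their Theorem 3. Our proof needs neither $w_F>0$ nor the log-concavity of $F$.

## 6 Discussion: Extreme Privacy Levels

Two short variations of Lemma 2 complete the comparison with THL. Neither is needed for Theorem 1. The proofs are in the appendices.

**Very small $\epsilon$.** THL state the rate $\tilde{\mathcal O}(\sqrt{dT}/\epsilon)$, but the tuning in their proof gives $\tilde{\mathcal O}(\sqrt{dT/\epsilon})$. Up to logarithms, this improves on Theorem 3 when $\epsilon<1/d$. Updating in batches recovers that rate too.

**Proposition 1.** *For every $\epsilon>0$, there is an $\epsilon$-differentially private policy with*
$$\mathsf{Regret}(T)\le\frac{LW}{\mu}\sqrt{6T\lceil d/\epsilon\rceil}.$$

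**Very large $\epsilon$.** THL do not specify a range for $\epsilon$. Some restriction is necessary, because $\sqrt{dT}/\epsilon$ tends to zero as $\epsilon$ grows while the cost of learning does not. The next two results locate the threshold.

**Proposition 2.** *For every $\epsilon>0$, there is an $\epsilon$-differentially private policy with*
$$\mathsf{Regret}(T)\le L\Big(W^2+\frac{\sigma^2}{\mu^2}\,d\log(1+T)\Big).$$

**Proposition 3.** *For standard normal shocks and $W=1$, every policy, private or not, has $\mathsf{Regret}(T)\ge c\min\{d,\sqrt T\}$, where $c>0$ is an absolute constant.*

Let
$$\epsilon^*=\max\{\sqrt d,\sqrt{T/d}\}=\frac{\sqrt{dT}}{\min\{d,\sqrt T\}}.$$
Theorem 1 gives the rate $\tilde{\mathcal O}(\sqrt{dT}/\epsilon)$ for $\epsilon\le\sqrt d$. Proposition 2 gives it for $\sqrt d<\epsilon\le\epsilon^*$, since then $\sigma^2\le3$ and $d\le\sqrt{dT}/\epsilon$. Beyond $\epsilon^*$, Proposition 3 shows that every policy can be forced to incur at least $c\,\epsilon/\epsilon^*$ times $\sqrt{dT}/\epsilon$. Up to logarithmic factors, we have thus proved the stated rate for every $\epsilon$ at which it can hold.

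## 7 Conclusion and Future work

With public contexts, private pricing requires only that each sale indicator be perturbed once. A residual update on the noisy indicators proves THL's theorem and removes the dimension and the logarithms from its stated bound.

Two questions are left open here. The first is the optimal joint dependence of the regret on $d$, $T$ and $\epsilon$. The second is whether an equally short argument exists when the seller must also learn $F$.

## A Proof of Proposition 1

Adding noise once per batch is a standard device; see, for example, Asi et al. (2025). Split the rounds into $K=\lceil T/B\rceil$ blocks of length $B=\lceil d/\epsilon\rceil$, the last possibly shorter. Price with a fixed estimate $\widehat{\boldsymbol\theta}_k$ throughout block $k$, starting from $\widehat{\boldsymbol\theta}_1=\mathbf 0$. At the end of the block, set
$$\boldsymbol G_k=\sum_{t\in\text{block }k}\big(y_t-S(p_t-b_t)\big)\boldsymbol x_t+\boldsymbol\xi_k,\qquad\widehat{\boldsymbol\theta}_{k+1}=\Pi_\Theta(\widehat{\boldsymbol\theta}_k+\eta\boldsymbol G_k).$$
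Here $\boldsymbol\xi_k$ has independent $\mathrm{Lap}(\sqrt d/\epsilon)$ coordinates and $\eta=W/(B\sqrt{3K})$.

*Privacy.* For fixed contexts, the prices in block $k$ are determined by $\boldsymbol G_1,\dots,\boldsymbol G_{k-1}$. Factor the joint density of the $\boldsymbol G_k$ as in Theorem 2. Changing $z_t$ affects one factor and shifts its center by at most $\|\boldsymbol x_t\|_1\le\sqrt d$ in the $\ell_1$ norm. The density therefore changes by a factor of at most $e^\epsilon$.

*Regret.* The first inequality of (2), applied in each round, gives
$$\mathbb E\langle\boldsymbol G_k,\boldsymbol\theta-\widehat{\boldsymbol\theta}_k\rangle\ge\mu\sum_{t\in\text{block }k}\mathbb E(a_t-b_t)^2.$$
Also, $\mathbb E\|\boldsymbol G_k\|^2\le B^2+2d^2/\epsilon^2\le3B^2$. Telescoping as in (3) yields
$$2\eta\mu\,\mathsf{Error}(T)\le W^2+3\eta^2KB^2=2W^2,$$
so $\mathsf{Error}(T)\le(W/\mu)B\sqrt{3K}$.

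If $B\le T$, then $KB\le2T$ and this is at most $(W/\mu)\sqrt{6TB}$. If $B>T$, then every $b_t$ is zero, so $\mathsf{Error}(T)\le W^2T\le(W/\mu)\sqrt{TB}$, because $W\mu\le2M\mu\le1$. Lemma 3 finishes the proof. ∎

## B Proof of Proposition 2

We use the Newton form of the update (Hazan et al., 2007; Foster and Rakhlin, 2020). Let $A_t=I+\sum_{s\le t}\boldsymbol x_s\boldsymbol x_s^\top$ and $\|\boldsymbol u\|_A^2=\boldsymbol u^\top A\boldsymbol u$. In Algorithm 1, let $\widehat{\boldsymbol\theta}_{t+1}$ instead be the projection of $\widehat{\boldsymbol\theta}_t+\mu^{-1}r_tA_t^{-1}\boldsymbol x_t$ onto $\Theta$ in the norm $\|\cdot\|_{A_t}$.

The proofs of Theorem 2 and of (2) are unchanged. Inequality (3) becomes
$$\|\widehat{\boldsymbol\theta}_{t+1}-\boldsymbol\theta\|_{A_t}^2\le\|\widehat{\boldsymbol\theta}_t-\boldsymbol\theta\|_{A_{t-1}}^2+(a_t-b_t)^2-\frac{2r_t}{\mu}(a_t-b_t)+\frac{r_t^2}{\mu^2}\,\boldsymbol x_t^\top A_t^{-1}\boldsymbol x_t .$$
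Taking expectations, applying (2) and summing gives
$$\mathsf{Error}(T)\le W^2+\frac{\sigma^2}{\mu^2}\,\mathbb E\sum_{t=1}^T\boldsymbol x_t^\top A_t^{-1}\boldsymbol x_t .$$
Since $A_{t-1}=A_t-\boldsymbol x_t\boldsymbol x_t^\top$,
$$\boldsymbol x_t^\top A_t^{-1}\boldsymbol x_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
The sum is therefore at most $\log\det A_T\le d\log(1+T)$. Lemma 3 finishes the proof. ∎

## C Proof of Proposition 3

We apply the standard two-point testing argument in each coordinate.

For the normal distribution, $m(s)=\int_0^\infty e^{-su-u^2/2}\,du$ is smooth and has $m'<0$. Implicit differentiation of $\Psi(a)=m(\Psi(a)-a)$ gives $\Psi'=-m'/(1-m')>0$. Also $g''(\Psi(a);a)=f\cdot(m'-1)<0$. In both formulas, $f$ and $m'$ are evaluated at $\Psi(a)-a$.

Let $D(a)=g(\Psi(a);a)-g(\Psi(0);a)$. This function is continuous and is positive for $a\ne0$. As $a\to0$,
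$$D(a)/a^2\to\tfrac12\,|g''(\Psi(0);0)|\,\Psi'(0)^2>0 .$$
Hence $D(a)\ge c_0a^2$ on $[-1,1]$ for an absolute constant $c_0>0$.

Let $k=\min\{d,\lfloor\sqrt T\rfloor\}$ and $\delta=k^{-1/2}$. Draw the first $k$ coordinates of $\boldsymbol\theta$ independently and uniformly from $\{\pm\delta\}$, and set the others to zero. Present each of the first $k$ basis vectors for $k$ rounds, and the zero context afterwards. Every round has nonnegative expected regret.

Consider a round whose context is the $i$-th basis vector. Read $p_t>\Psi(0)$ as the guess $\theta_i=\delta$, and $p_t\le\Psi(0)$ as the guess $\theta_i=-\delta$. Since $\Psi$ is increasing and $g(\cdot\,;\theta_i)$ is unimodal, a wrong guess costs at least $D(\theta_i)\ge c_0\delta^2$.

Even if the seller sees all earlier valuations, her information about $\theta_i$ consists of $j<k$ independent $\mathsf N(\theta_i,1)$ samples. The optimal test uses the sign of their sum and errs with probability $F(-\delta\sqrt j)\ge F(-1)$. Averaged over $\boldsymbol\theta$, the regret is therefore at least
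$$k^2\,F(-1)\,c_0\delta^2=c_0F(-1)\,k\ge\tfrac12c_0F(-1)\min\{d,\sqrt T\}.\qquad∎$$
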